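# The Half Dosage Matches the Best Well-Conditioned Factorial Design at High Interaction Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic factorial design gives each of $n$ units a random combination of $p$ treatments, while a fractional factorial design selects the combinations deliberately. For a model with $K$ parameters, random assignment at dosage $1/2$ leads to an error of about $\sigma^2K/(n-K)$, against $\sigma^2K/n$ for an orthogonal fraction. We show that at high interaction order deliberate selection does not recover this loss. Let the order satisfy $p^{1-o(1)}\le k\le(1/2-\delta)p$, and let $n$ be proportional to $K$. Then no design with a bounded normalized information matrix asymptotically beats the half dosage under the D-criterion. If its runs are also separated in Hamming distance, it does not beat the half dosage in Bayes or minimax squared error, and its least-squares error is at least $(1-o(1))\sigma^2K/(n-K)$. Every separated design has condition number at least the Marchenko–Pastur value. These bounds are deterministic, so they cover algebraic, optimized and adaptive designs. The proof establishes for an arbitrary such design a leave-one-out inequality that usually comes from independence.

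## 1. Introduction

An experiment with $p$ treatments can test only a small part of the $2^p$ possible combinations. The classical remedy is a carefully built fraction, ideally an orthogonal array. Shyamal, Zhang and Uhler (2025) formalized an alternative used in pooled genetic screens, in which each unit receives each treatment independently with a probability called its dosage. They proved that dosage $1/2$ is nearly optimal among dosages once the sample is large.

This leaves open how much is lost by using dosages at all. Their simulation with $K=9$ parameters and $n=64$ units gives an error of $0.14$ for a fractional design and $0.16$ for the half dosage. These values agree with $K/n$ and $K/(n-K)$. The ratio of the two formulas diverges as the budget approaches the number of parameters.

It is natural to regard that ratio as the price of randomization. We prove that at high interaction order every well-conditioned design with separated runs pays it too.

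**Contributions.**

- We determine the best asymptotic D-criterion among designs with bounded spectrum, and the best Bayes and minimax errors among those that are also separated. The half dosage attains all three (Section 4.2).
- The Bayes bound persists under adaptive assignment, even when individual combinations can be chosen (Section 4.3).
- We prove an Alon–Boppana-type bound: every separated design has condition number at least $\big((\sqrt n+\sqrt K)/(\sqrt n-\sqrt K)\big)^2-o(1)$ (Section 5.1).
- When $k$ is proportional to $p$, no design whatsoever with $O(K)$ runs is asymptotically orthogonal (Section 5.2).

Some growth of $k$ is necessary, since the D-criterion bound fails for every fixed order (Section 5.3).

## 2. Related Works

**Factorial design.** An orthogonal design for interactions up to order $k$ is an orthogonal array of strength $2k$, and it needs at least $K$ runs (Rao, 1947). For $k$ proportional to $p$, linear programming bounds show that it needs exponentially more (Delsarte, 1973; McEliece et al., 1977). Friedman and Tillich (2005) and Navon and Samorodnitsky (2009) gave spectral proofs of such bounds. These are the closest lower bounds that we know. They rule out exact orthogonality but do not determine the best determinant or risk of a non-orthogonal design.

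**Random and selected samples.** Marchenko–Pastur laws for monomial features were proved by Bryson, Vershynin and Zhao (2021) and Yaskov (2021); see also Cheng and Mikulincer (2026). Weinberger (2026) studies sample thresholds for low-degree regression on the cube. Mourtada (2022) proved that every i.i.d. design has minimax prediction risk at least $\sigma^2K/(n-K+1)$. His leave-one-out argument relies on independent runs. Batson, Spielman and Srivastava (2012) showed that weighted selection can always achieve the condition number displayed above.

**Techniques.** We use the $\mathfrak{sl}_2$ decomposition of the Boolean lattice (see Srinivasan, 2011), standard facts about the unilateral shift (Sz.-Nagy and Foias, 1970), and an interpolation in the style of Guerra (2001). The idea that invariance can force random-like behavior is borrowed from work on competing particle systems (Ruzmaikina and Aizenman, 2005). The conclusion is in the spirit of the decorrelation principle proposed for sphere packings by Torquato and Stillinger (2006).

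## 3. Setup and Model

### 3.1 Designs and Outcomes

A design is a list of runs $\mathbf x_1,\dots,\mathbf x_n\in\{-1,1\}^p$. Under the *half dosage* the runs are independent and uniform. Put $\phi_S(\mathbf x)=\prod_{i\in S}x_i$, $\mathcal B=\{S\subseteq[p]:|S|\le k\}$ and $K=|\mathcal B|$. The outcomes are
$$Y=\mathcal X\beta+\epsilon,\qquad \mathcal X_{r,S}=\phi_S(\mathbf x_r)\quad(S\in\mathcal B),$$
with independent $N(0,\sigma^2)$ noise. The information matrix $M=\mathcal X^\top\mathcal X/n$ has unit diagonal. A scalar added to a matrix denotes that multiple of the identity.

**Assumption 3.1** (High order, proportional budget). As $p\to\infty$, we have $\log k/\log p\to1$, $k\le(1/2-\delta)p$ for a fixed $\delta>0$, and $K/n\to y\in(0,\infty)$.

This includes orders $k=o(p)$, such as $k\approx p/\log p$.

### 3.2 The Competing Designs

**Definition 3.2.** A sequence of designs is *stable* if, for some constant $C$, all eigenvalues of $M$ are at most $C$. When $k/p$ is bounded away from zero, we allow $o(K)$ eigenvalues to exceed $C$.

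A sequence is *separated* if, for some $\delta'>0$, we have $|\langle\mathbf x_r,\mathbf x_{r'}\rangle|\le(1-\delta')p$ for all distinct $r,r'$ outside a set of $o(n)$ runs.

Every sequence with bounded condition number is stable. Separation says that few runs nearly repeat or nearly mirror another run.

## 4. Optimal Experimental Design

Proofs for this section are in Appendix A.

### 4.1 Estimators and Criteria

For $\lambda\ge0$ define
$$\mathsf A_\lambda=\frac1K\operatorname{tr}(M+\lambda)^{-1},\qquad \mathsf D_\lambda=\frac1K\log\det(M+\lambda).$$
Least squares has mean squared error $\sigma^2(K/n)\mathsf A_0$. If the coefficients have independent $N(0,\sigma^2/(n\lambda))$ priors, the Bayes rule is the ridge estimator $(M+\lambda)^{-1}\mathcal X^\top Y/n$. Its risk is $\sigma^2(K/n)\mathsf A_\lambda$, and the information gained about $\beta$ is $\frac K2(\mathsf D_\lambda-\log\lambda)$.

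For $\lambda>0$, let $g=g_y(\lambda)$ be the positive solution of
$$\frac1g=\lambda+\frac1{1+yg},\qquad\text{that is,}\qquad \lambda yg^2+(1+\lambda-y)g=1,\tag{1}$$
and set
$$d_y(\lambda)=y^{-1}\log(1+yg)+\lambda g-1-\log g.$$
These are the integrals of $(x+\lambda)^{-1}$ and $\log(x+\lambda)$ against the Marchenko–Pastur law $\mu_y$.

**Proposition 4.1.** Under Assumption 3.1 and the half dosage, the spectral distribution of $M$ converges to $\mu_y$ in probability. For each $\lambda>0$ we have $\mathsf A_\lambda\to g_y(\lambda)$ and $\mathsf D_\lambda\to d_y(\lambda)$ in probability, and $\|\mathbb E(M+\lambda)^{-1}-g_y(\lambda)\|\to0$.

This benchmark follows from the usual resolvent method (Bai and Zhou, 2008).

### 4.2 Passive Setting

**Theorem 4.2.** Under Assumption 3.1, consider any stable sequence of designs and any $\lambda>0$.

(a) $\limsup\mathsf D_\lambda\le d_y(\lambda)$.

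(b) If the sequence is also separated, then $\liminf\mathsf A_\lambda\ge g_y(\lambda)$.

Letting $\lambda\downarrow0$ for $y<1$ gives, under the respective hypotheses,
$$\det(M)^{1/K}\le e^{-1}(1-y)^{-(1-y)/y}+o(1),\qquad \mathbb E\|\hat\beta^{\rm OLS}-\beta\|_2^2\ge(1-o(1))\frac{\sigma^2K}{n-K}.$$
For saturated designs ($n=K$) the D-efficiency $\det(M)^{1/K}$ is at most $1/e+o(1)$.

Neither bound can be improved within its class. With high probability the half dosage is separated. It is stable when $k\asymp p$, and in general it becomes stable after an arbitrarily small fraction of runs is discarded (Appendix A.6).

*Proof sketch.* The variance of a fitted coefficient is large when its column of $\mathcal X$ is well predicted by the other columns. Compare a column $S$ of the model with a column of order $k+2J$, outside the model. For large $J$ and a separated design, the outside columns are nearly isotropic. Their average prediction error is then a function of the spectrum of $M$. If inside columns are predicted at least as well, we obtain (1) as an inequality.

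To prove this comparison, we apply an orthogonal operator that changes the order of the target column and preserves prediction errors. The prediction coefficients split into three parts. As the target moves outward, one part keeps its order, one drifts upward and one drifts downward. Stability implies that the two drifting parts eventually contribute nothing. The remaining part can be moved back into the model, where it predicts column $S$ without using column $S$. Part (a) adds an interpolation that avoids the need for isotropy. ∎

Shyamal, Zhang and Uhler assume $\|\beta\|_2\le B$. Under that constraint the comparison extends to all estimators.

**Corollary 4.3.** Fix $B,\sigma>0$ and put $\lambda=\sigma^2y/B^2$. Under Assumption 3.1, every stable separated sequence of designs satisfies
$$\inf_{\hat\beta}\sup_{\|\beta\|_2\le B}\mathbb E\|\hat\beta-\beta\|_2^2\ \ge\ \sigma^2y\,g_y(\lambda)-o(1).$$
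The half dosage with ridge regression attains this value.

### 4.3 Active Setting

Theorem 4.2 concerns the final list of runs, however it was produced.

**Corollary 4.4.** Under Assumption 3.1, let a sequential procedure choose runs using earlier runs and outcomes. Suppose that with probability tending to one its output satisfies both parts of Definition 3.2, with deterministic bounds. Then its Bayes risk under the prior of Section 4.1 is at least $\sigma^2y\,g_y(\lambda)-o(1)$, which one round of the half dosage attains.

## 5. Extensions

### 5.1 Condition Number

**Theorem 5.1.** Under Assumption 3.1 with $y<1$, every separated sequence of designs satisfies
$$\liminf\frac{\lambda_{\max}(M)}{\lambda_{\min}(M)}\ge\Big(\frac{1+\sqrt y}{1-\sqrt y}\Big)^2.$$
If $\lambda_{\max}(M)$ is bounded, then $\limsup\lambda_{\min}(M)\le(1-\sqrt y)^2$ and $\liminf\lambda_{\max}(M)\ge(1+\sqrt y)^2$.

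### 5.2 Unrestricted Designs

**Corollary 5.2.** For all $\alpha\ge1$ and $\delta>0$ there is $c>0$ with the following property. If $p$ is large and $\delta p\le k\le(1/2-\delta)p$, then every design with at most $\alpha K$ runs has $\det(M)^{1/K}\le1-c$.

### 5.3 Fixed Interaction Order

For fixed $k$ and large $p=2^r-1$, the dual of a BCH code is an orthogonal array of strength $2k$ with $(p+1)^k\sim k!\,K$ runs (Hedayat, Sloane and Stufken, 1999). Its information matrix is the identity, so it violates Theorem 4.2(a) with $y=1/k!$. Thus algebraic designs can beat the Marchenko–Pastur benchmark at every fixed order, while stable designs cannot do so at high order.

## 6. Discussion

At high interaction order, the spectral spread of a random design is forced by the model. Among stable separated designs, control over individual combinations gives no first-order gain in information or risk, with or without adaptivity.

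**Limitations and Future Work.** The sharp bounds are not proved for all designs. Theorem 4.2 needs stability, and part (b) and Theorem 5.1 need separation. Without these hypotheses we have only Corollary 5.2. Orders between a constant and $p^{1-o(1)}$ remain open. The proof gives no convergence rate, and $K$ is very large in our regime, so the results do not settle the comparison for small experiments.

## A. Proofs for Section 4

Fix a nonprincipal ultrafilter on the values of $p$. Unadorned $\lim$ and $o(1)$ refer to it. Proving a bound for every such ultrafilter proves the corresponding $\liminf$ or $\limsup$ statement. The integers $j,l,d,J,L$ stay fixed as $p\to\infty$.

Put $\gamma=k/p$ and $\vartheta=(1-2\delta)/(1+2\delta)$. Since $\binom p{i-1}\le\vartheta\binom pi$ for $i\le k$,
$$|\{S:|S|\le k-j\}|\le\vartheta^jK\qquad(j\ge0).\tag{2}$$

### A.1 Preparing a Stable Design

For $T\subseteq[p]$, let $\chi_T=n^{-1/2}(\phi_T(\mathbf x_r))_{r\le n}$, and let $D_i=\operatorname{diag}(x_{r,i})_{r\le n}$. The matrix $G^*=\sum_{T\in\mathcal B}\chi_T\chi_T^\top$ has the same nonzero eigenvalues as $M$. Let $\omega$ be the number of them exceeding $C$.

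Choose $m\le p$ such that
$$m\to\infty,\qquad 1/\gamma=m^{o(1)},\qquad 2^m\omega=o(n).$$
If $\omega=0$, take $m=p$. Otherwise $\gamma$ is bounded below, and $m$ may grow slowly. Fix any $I\subseteq[p]$ of size $m$.

Consider the smallest subspace that contains the $\omega$ exceptional eigenvectors and is invariant under all $D_i$, $i\in I$. Its dimension is at most $2^m\omega=o(n)$. Let $P$ project onto its orthogonal complement, and put $\xi_T=P\chi_T$. Then
$$\|\xi_T\|\le1,\qquad \xi_{T\triangle\{i\}}=D_i\xi_T\quad(i\in I),\qquad \|PG^*P\|\le C.$$

Define
$$\mathcal F=\{T:\ |k-|T\setminus I|-\gamma m|\le(\gamma m)^{2/3}\},\qquad \mathcal F_j=\{T\in\mathcal F:|T|=k+j\}.$$
Changing elements of $I$ preserves $\mathcal F$. Since $\gamma m\to\infty$, Chebyshev's inequality gives $|\mathcal F_j|\sim\binom p{k+j}$. Also $|T\cap I|\sim\gamma m$ uniformly on $\mathcal F_j$.

Let $\nu_j$ be the uniform law on $\mathcal F_j$, and set
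$$\gamma_j=\gamma^{\max(j,0)},\qquad G_j=\gamma_j\sum_{T\in\mathcal F_j}\xi_T\xi_T^\top,\qquad \Psi(A)=\frac1m\sum_{i\in I}D_iAD_i.$$

**Lemma A.1.** For each integer $j$:

(i) $\big\|\gamma_j\sum_{T\in\mathcal F,\,|T|\le k+j}\xi_T\xi_T^\top\big\|\le C_j$ for a constant $C_j$.

(ii) $\|\Psi G_j-\alpha G_{j+1}-\alpha'G_{j-1}\|\to0$ for some $\alpha,\alpha'\in[0,1]$ depending on $p$ and $j$.

(iii) If $S\sim\nu_j$ and $i$ is uniform in $I$, the law of $S\triangle\{i\}$ is within $o(1)$ of $(1-\gamma)\nu_{j+1}+\gamma\nu_{j-1}$ in total variation.

*Proof.* Count the pairs $(S,i)\in\mathcal F_j\times I$ with $S\triangle\{i\}=T$. There are $(1+o(1))\gamma m$ of them for $T\in\mathcal F_{j+1}$, and $(1+o(1))(1-\gamma)m$ for $T\in\mathcal F_{j-1}$. A step goes down with probability $\gamma+o(1)$, which gives (iii).

The same count places $\Psi G_j$ between $(1\pm o(1))(\alpha G_{j+1}+\alpha'G_{j-1})$ in the semidefinite order, with $\alpha=\gamma\gamma_j/\gamma_{j+1}$ and $\alpha'=(1-\gamma)\gamma_j/\gamma_{j-1}$. For $j\ge0$ we have $\alpha=1$, so $\|G_{j+1}\|\le2\|G_j\|$. Now (i) follows from $\|PG^*P\|\le C$, and (ii) follows from (i). ∎

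### A.2 A Recurrence

**Lemma A.2.** Let $t$ be a self-adjoint contraction on a real Hilbert space $\mathbb K$, and let $P_0$ project onto $\ker t$. Suppose that vectors $u_{J,d}\in\mathbb K$, for $J,d\ge0$, satisfy $\sup_J\sum_d\|u_{J,d}\|^2<\infty$ and
$$(1+t)u_{J+1,d}+(1-t)u_{J+1,d+1}=(1-t)u_{J,d}+(1+t)u_{J,d+1}.\tag{3}$$
Then $u_{J,0}\to P_0u_{0,0}$ in norm as $J\to\infty$.

*Proof.* View $u_J=(u_{J,d})_d$ as an element of $\ell^2(\mathbb N;\mathbb K)$, and let $Z$ be the forward shift. Equation (3) holds separately on each spectral subspace of $t$.

On $\ker t$ it reads $(1+Z^*)(u_{J+1}-u_J)=0$. The operator $1+Z^*$ is injective on $\ell^2$, so $u_J$ is constant there.

On a spectral subspace where $|t|\ge\eta>0$, put
$$\rho=\frac{1-|t|}{1+|t|},\qquad\Theta=(\rho+Z)(1+\rho Z)^{-1}.$$
Here $\|\rho\|<1$. Expanding squares gives $\|(\rho+Z)x\|=\|(1+\rho Z)x\|$, so $\Theta$ is an isometry.

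Where $t\ge\eta$, equation (3) says $u_{J+1}=\Theta^*u_J$. On a sequence $(\zeta^dx)_d$ with $-1<\zeta<1$, the operator $\Theta^*$ acts as $(\rho+\zeta)(1+\rho\zeta)^{-1}$, which has norm less than one. Such sequences span a dense subspace. Hence $\|u_J\|$ decreases to zero.

Where $t\le-\eta$, equation (3) says $u_J=\Theta^*u_{J+1}$. For $J'>J$ it follows that
$$\|u_{J'}-\Theta^{J'-J}u_J\|^2=\|u_{J'}\|^2-\|u_J\|^2.$$
So the norms increase. They are bounded, so the right side is uniformly small once $J$ is large. The zeroth coordinate of $\Theta^{J'-J}u_J$ is $\rho^{J'-J}u_{J,0}$, which tends to zero as $J'\to\infty$. Thus $u_{J',0}\to0$.

Finally, partition $[-1,1]\setminus\{0\}$ into dyadic intervals. On each, $\|u_J\|^2$ is monotone in $J$, so its supremum is its initial value or its limit. By Fatou's lemma these suprema are summable over the intervals. Dominated convergence finishes the proof. ∎

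### A.3 Moving the Target Column

**Strings.** We use the following form of the $\mathfrak{sl}_2$ decomposition (Srinivasan, 2011). On the Euclidean space with orthonormal basis $[S]$, $S\subseteq[q]$, let $U[S]=\sum_{i\notin S}[S\cup\{i\}]$. There is an orthonormal basis consisting of strings $(v_h)_{h_0\le h\le q-h_0}$, where $v_h$ is supported on sets of size $h$ and
$$Uv_h=c_hv_{h+1},\qquad c_h=\sqrt{(h+1-h_0)(q-h-h_0)}.$$
The string with $h_0=0$ consists of the normalized sums of all sets of a given size.

Extend each string to all $h\in\mathbb Z$ by adjoining new orthonormal vectors, and put $c_h=0$ unless $h_0\le h<q-h_0$. On the original string $c_h^2-c_{h-1}^2=q-2h$. Therefore
$$|c_h-c_{h-1}|\le\sqrt q\qquad(h\in\mathbb Z).\tag{4}$$

**Responses and coefficients.** Let $\mathcal Y=\mathbb R^{\mathcal F}\otimes\mathbb R^n$. Let $\mathcal A$ have orthonormal basis $[S,T]$, $S,T\in\mathcal F$. Here $S$ labels a target column and $T$ a column used to predict it. Define $\Phi[S,T]=[S]\otimes\xi_T$ and
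$$U([S]\otimes v)=\sum_{i\in I\setminus S}[S\cup\{i\}]\otimes D_iv,\qquad U[S,T]=\sum_{i\in I\setminus S}[S\cup\{i\},T\triangle\{i\}].$$
Since $D_i\xi_T=\xi_{T\triangle\{i\}}$,
$$\Phi U=U\Phi,\qquad \Phi U^*=U^*\Phi.\tag{5}$$

On $\mathcal Y$, conjugation by $[S]\otimes v\mapsto[S]\otimes\prod_{i\in S\cap I}D_iv$ turns $U$ into copies of the raising operator on subsets of $I$. After extending the strings, $U=Ec$. Here $E$ is the orthogonal shift along strings and $c$ is the diagonal operator of weights. By (4),
$$\|U-E^2U^*\|\le\sqrt m.\tag{6}$$

On $\mathcal A$, fix $S\setminus I$, $T\setminus I$ and $V=(S\triangle T)\cap I$, all of which $U$ preserves. What remains is a tensor product of the subset spaces of $I\setminus V$ and of $V$. Decomposing both into extended strings gives
$$U=E_1a+E_2b,$$
with commuting orthogonal shifts $E_1,E_2$ and diagonal weights $a,b\ge0$. Both shifts raise $|S|$ by one. The shift $E_1$ raises $|T|$ by one, and $E_2$ lowers $|T|$ by one. Adjoined vectors are assigned sizes by the same rules.

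Set $\Phi=0$ on product vectors with an adjoined factor. The operators $U,U^*$ preserve both the original space and its orthogonal complement, so (5) still holds. Define
$$s=a+b,\qquad t=\frac{a-b}{a+b},\qquad W=E_1E_2,\qquad Z=E_1^{-1}E_2,$$
with $t=1$ where $s=0$. The operator $W$ raises $|S|$ by two and preserves $|T|$. The operator $Z$ preserves $|S|$ and lowers $|T|$ by two.

Let $\Phi_{\le j}$ be $\sqrt{\gamma_j}\,\Phi$ restricted to $|T|\le k+j$. Let $\Phi_j$ be its restriction to $|T|=k+j$. By Lemma A.1(i), both have norm at most $\sqrt{C_j}$, whatever the value of $|S|$. Moreover $\Phi_j\Phi_j^*=1\otimes G_j$.

**The limit spaces.** We now pass to Hilbert space ultraproducts. A vector is a bounded sequence indexed by $p$, modulo sequences whose norms tend to zero. Uniformly bounded sequences of operators act on these spaces.

Call a coefficient vector *regular* if, for every $\eta>0$, its component on $\{s\le m^{1-\eta}\}$ tends to zero. Define regular response vectors in the same way, using $c$. Regular vectors form closed subspaces. Each has a representative supported where $s$, respectively $c$, is at least $m^{1-o(1)}$.

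By (4), the shifts and their inverses preserve regularity, and $E_1,E_2$ commute with $t$ on regular vectors. Write $\mathbb Y_l$ for the regular responses with $|S|=k+l$. Write $\mathbb A_{l,j}$ for the regular coefficients with $|S|=k+l$ and $|T|=k+j$.

**Lemma A.3.**

(i) If $v\in\mathbb Y_l$, then $\Phi_{\le j}^*v$ is regular.

(ii) If $x\in\mathbb A_{l,j'}$ and $j'\le j$, then
$$\Phi_{\le j}W\big[(1+t)+(1-t)Z\big]x=E^2\,\Phi_{\le j}\big[(1-t)+(1+t)Z\big]x,\tag{7}$$
and this vector is regular.

(iii) If $x\in\mathbb A_{l,j}$ and $tx=0$, then $\Phi_jx\in\mathbb Y_l$ and $\Phi_jWx=E^2\Phi_jx$.

*Proof.* (i) Write $v=U^*v'$ with $v'=Ec^{-1}v$, so that $\|v'\|\le m^{-1+o(1)}$. Let $x$ be a unit vector supported on $s\le m^{1-\eta}$ and $|T|\le k+j$. Then $\|Ux\|\le2m^{1-\eta}$, and $Ux$ is supported on $|T|\le k+j+1$. By (5),
$$|\langle\Phi_{\le j}x,v\rangle|=\sqrt{\gamma_j}\,|\langle\Phi Ux,v'\rangle|\le2\sqrt{C_{j+1}/\gamma}\;m^{-\eta+o(1)}\to0.$$

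(ii) Put $x'=2s^{-1}E_2x$. It has norm at most $m^{-1+o(1)}$ and is supported on $|T|\le k+j-1$. By (4), in the limit,
$$Ux'=W[(1+t)+(1-t)Z]x,\qquad U^*x'=[(1-t)+(1+t)Z]x.$$
By (5), the two sides of (7) differ by $(U-E^2U^*)\Phi_{\le j}x'$. By (6), this has norm at most $m^{-1/2+o(1)}$. Also $\Phi_{\le j}U^*x'=cE^{-1}\Phi_{\le j}x'$ has norm at most $m^{-\eta+o(1)}$ on $\{c\le m^{1-\eta}\}$, so it is regular.

(iii) The vectors $Z^dx$ are orthogonal, and
$$(1+Z)\sum_{d=0}^{L-1}\Big(1-\frac dL\Big)(-Z)^dx=x-\frac1L\sum_{d=1}^L(-Z)^dx.$$
The last term has norm $\|x\|/\sqrt L$. Apply (ii) with $t=0$ to each summand on the left, and let $L\to\infty$. ∎

**Lemma A.4.** Let $P_0$ project onto $\ker t$ in $\mathbb A_{l,j}$. For every $v\in\mathbb Y_l$,
$$\big\|(1\otimes G_j)E^{2J}v-E^{2J}\Phi_jP_0\Phi_j^*v\big\|\to0\qquad(J\to\infty).$$

*Proof.* The map $W^JZ^d$ is an isometry from $\mathbb A_{l,j}$ onto $\mathbb A_{l+2J,j-2d}$. By Lemma A.3(i), the component of $\Phi_{\le j}^*E^{2J}v$ on $|T|=k+j-2d$ therefore equals $W^JZ^du_{J,d}$ for some $u_{J,d}\in\mathbb A_{l,j}$. These components are orthogonal, so
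$$\sum_d\|u_{J,d}\|^2\le C_j\|v\|^2\qquad\text{for every }J.$$

For $x\in\mathbb A_{l,j}$, apply (7) to $W^JZ^dx$ and take the inner product with $E^{2J+2}v$. This gives (3). Lemma A.2 then yields $u_{J,0}\to P_0\Phi_j^*v$. Since $(1\otimes G_j)E^{2J}v=\Phi_jW^Ju_{J,0}$, Lemma A.3(iii) completes the proof. ∎

### A.4 The Leave-One-Out Inequality

Fix a finite set of integers $j$ and weights $w_j\ge0$ that are bounded in $p$. Let $\Xi$ have the columns $\sqrt{w_j\gamma_j}\,\xi_T$, $T\in\mathcal F_j$, so that $H=\Xi\Xi^\top=\sum_jw_jG_j$. Let $\lambda_-$ and $\lambda_+$ be the limits of the extreme eigenvalues of $\Xi^\top\Xi$.

For $z<\lambda_-$ with $z\ne0$, put $f(x)=z/(z-x)$ and
$$\kappa(S)=\min_{\mathbf a}\big\{\|\xi_S-\Xi\mathbf a\|^2-z\|\mathbf a\|^2\big\}=\xi_S^\top f(H)\xi_S.$$
Let $\kappa^-(S)$ be the same minimum when column $S$ may not be used. For $z>\lambda_+$, define both with maxima.

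**Proposition A.5.** For every $l$, the iterated limit below exists, and for $z<\lambda_-$,
$$\lim\mathbb E_{\nu_l}\kappa^-\ \le\ \lim_{J\to\infty}\lim\mathbb E_{\nu_{l+2J}}\kappa.$$
For $z>\lambda_+$ the inequality is reversed.

*Proof.* Let $e_l=|\mathcal F_l|^{-1/2}\sum_{S\in\mathcal F_l}[S]\otimes\xi_S$. For each value of $S\setminus I$, this vector lies in strings with $h_0=0$, at a position $h\sim\gamma m$. There $c_h=\sqrt{(h+1)(m-h)}=m^{1-o(1)}$, so $e_l\in\mathbb Y_l$. The coefficient of $[S]\otimes\xi_S$ in $Ee_l$ is
$$|\mathcal F_l|^{-1/2}\sqrt{\frac{h+1}{m-h}}=(1+o(1))|\mathcal F_{l+1}|^{-1/2}.$$
Hence $Ee_l=e_{l+1}$ in the limit.

Let $\Xi_0$ be the restriction of $1\otimes\Xi=\sum_j\sqrt{w_j}\,\Phi_j$ to $\bigoplus_j(\mathbb A_{l,j}\cap\ker t)$. By Lemma A.3(iii) it maps into $\mathbb Y_l$. Put $H_0=\Xi_0\Xi_0^*$. By Lemma A.4 and induction on $r$, for every $r\ge0$,
$$\|(1\otimes H)^re_{l+2J}-E^{2J}H_0^re_l\|\to0\qquad(J\to\infty).\tag{8}$$

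Every vector in the domain of $\Xi_0$ has a representative supported on $|t|\le1/2$. There $a,b>0$. Such a representative involves no adjoined vectors. It also has no component on any $[S,S]$, because $V=\emptyset$ forces $b=0$.

In particular, $\Xi_0^*\Xi_0$ is a compression of $1\otimes\Xi^\top\Xi$. So the spectra of $H_0$ and of the limit of $1\otimes H$ lie in $\{0\}\cup[\lambda_-,\lambda_+]$. Approximating $f$ by polynomials on this set and using (8), we obtain
$$\lim_{J\to\infty}\lim\mathbb E_{\nu_{l+2J}}\kappa=\langle e_l,f(H_0)e_l\rangle=\min_x\big\{\|e_l-\Xi_0x\|^2-z\|x\|^2\big\}.$$

Choose a representative of the minimizer as above. For each $S\in\mathcal F_l$, the vector $\mathbf a=|\mathcal F_l|^{1/2}x(S,\cdot)$ does not use column $S$. The average cost of these vectors tends to the displayed minimum, which proves the inequality. The case $z>\lambda_+$ is identical with maxima. ∎

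Now fix $L$ and define
$$\mathcal W=\bigcup_{j=-L}^0\mathcal F_j,\qquad N=|\mathcal W|,\qquad G=\sum_{T\in\mathcal W}\xi_T\xi_T^\top,\qquad y_L=\lim N/n.$$
By (2), $y_L\to y$ as $L\to\infty$. Let $\nu$ be uniform on $\mathcal W$.

The matrix $\Psi^{2J}G/N$ is the mean of $\xi_S\xi_S^\top$ after $2J$ steps of the walk in Lemma A.1(iii), started from $\nu$. In the limit, the law of $S$ is a mixture of the $\nu_l$. The index $l$ performs a random walk with drift at least $2\delta$, and $2J$ steps preserve its parity. The right side of Proposition A.5 depends only on the parity of $l$, and $\kappa$ is bounded. Averaging therefore gives
$$\lim\mathbb E_\nu\kappa^-\ \le\ \lim_{J\to\infty}\lim\frac1N\operatorname{tr}\big(f(H)\Psi^{2J}G\big),\tag{9}$$
again with the reverse inequality for $z>\lambda_+$.

### A.5 Proof of Theorem 4.2

**Part (a).** The map $\Psi$ is a self-adjoint contraction for the norm $\|A\|_2^2=\operatorname{tr}(A^\top A)/N$. So $q_J=\lim\|\Psi^JG\|_2^2$ is nonincreasing, and
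$$\lim\|\Psi^{2J}G-\Psi^{2J'}G\|_2^2=q_{2J}+q_{2J'}-2q_{J+J'}\to0\qquad(J,J'\to\infty).$$
Given $\varepsilon>0$, choose $J_0$ so that this is at most $\varepsilon^2$ for $J,J'\ge J_0$. By Lemma A.1(ii), $\Psi^{2J_0}G$ is within $o(1)$ in operator norm of a finite combination $\Sigma$ of the $G_j$ with bounded nonnegative coefficients. Its trace is at most $(1+o(1))N$.

For $w\in[0,1]$ and $\theta\ge0$, put $H=wG+\theta\Sigma$, $R=(\lambda+H)^{-1}$ and
$$F(w,\theta)=\lim\frac1N\log\det(1+H/\lambda).$$
Before the limit, the first and second derivatives are bounded uniformly in $p$. We may therefore differentiate under the limit:
$$\partial_wF=\lim\mathbb E_\nu\,\xi_S^\top R\xi_S,\qquad\partial_\theta F=\lim N^{-1}\operatorname{tr}(R\Sigma).$$

Let $w>0$, take $z=-\lambda$, and put $\ell(S)=\kappa^-(S)/\lambda$. By (9) and Cauchy–Schwarz,
$$\lim\mathbb E_\nu\ell\le\partial_\theta F+O(\varepsilon),$$
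with a constant depending only on $\lambda$ and $y_L$. Each $S\in\mathcal W$ has weight at least $w$ in $H$. The Sherman–Morrison formula gives, for every real $u$,
$$\xi_S^\top R\xi_S\le\frac{\ell(S)}{1+w\ell(S)}\le u^2\ell(S)+\frac{(1-u)^2}{w}.$$
For $u\in[0,1]$ we conclude that
$$\partial_wF-u^2\partial_\theta F\le(1-u)^2/w+O(\varepsilon).\tag{10}$$

Put $\theta_0=\lambda g_y(\lambda)\in(0,1)$ and choose
$$u(w)=\frac1{1+w(1/\theta_0-1)},\qquad\theta(w)=\int_w^1u(v)^2\,dv.$$
Then $\theta(0)=\theta_0$, $\theta(1)=0$, and $\int_0^1(1-u)^2\,dw/w=\theta_0-1-\log\theta_0$. Integrate (10) along this path, bound $F(0,\theta_0)$ by Jensen's inequality, and let $\varepsilon\to0$. This gives
$$\lim\frac1N\log\det(1+G/\lambda)\le\frac1{y_L}\log\Big(1+\frac{y_L\theta_0}\lambda\Big)+\theta_0-1-\log\theta_0.$$
As $L\to\infty$, the right side tends to $d_y(\lambda)-\log\lambda$.

By (2), $G^*-G$ has rank at most $(\vartheta^L+o(1))K$. Both matrices have trace at most $K$. So their numbers of eigenvalues above $x$ differ by at most $K\min\{\vartheta^L+o(1),1/x\}$. Integrating against $dx/(\lambda+x)$ shows that their normalized log-determinants have the same limit as $L\to\infty$. This proves (a).

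**Part (b).** Let $G'$ be $G^*$ with its eigenvalues above $C$ replaced by zero. It does not depend on $I$, its norm is at most $C$, and its diagonal entries are at most $K/n$. We have
$$(\Psi^{2J}G')_{rr'}=\tau_{rr'}^{2J}G'_{rr'},\qquad\tau_{rr'}=\frac1m\sum_{i\in I}x_{r,i}x_{r',i}.$$

The $o(n)$ exceptional runs contribute $o(n)$ to $\sum_{r,r'}(G'_{rr'})^2$. For any other pair $r\ne r'$ and a uniformly random $I$, Chebyshev's inequality gives $\Pr(|\tau_{rr'}|>1-\delta'/2)=O(1/m)$. We can thus choose $I$ so that the off-diagonal pairs with $|\tau_{rr'}|>1-\delta'/2$ contribute $o(n)$ in total. For this choice,
$$\lim_{J\to\infty}\lim\|\Psi^{2J}G'-\operatorname{diag}G'\|_2=0.\tag{11}$$

Apply (9) with $\Xi=(\xi_T)_{T\in\mathcal W}$, $H=G$ and $z=-\lambda$. Here $f(G)\succeq0$, $G\preceq PG'P$ and $\|PG'P-G'\|_2\to0$. By (11),
$$\lim\mathbb E_\nu\kappa^-\le\frac y{y_L}\lim\frac1n\operatorname{tr}f(G).$$

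Put $\tilde M=\Xi^\top\Xi$ and $\tilde g=\lim N^{-1}\operatorname{tr}(\tilde M-z)^{-1}$. Schur complementation and comparison of nonzero eigenvalues give
$$\big[(\tilde M-z)^{-1}\big]_{SS}=\frac1{\kappa^-(S)-z},\qquad\lim\frac1n\operatorname{tr}f(G)=1-y_L(1+z\tilde g).\tag{12}$$
By Jensen's inequality,
$$\frac1{\tilde g}\le\lambda+\frac y{y_L}\big(1-y_L+y_L\lambda\tilde g\big).$$
The matrix $\tilde M$ differs by rank $o(K)$ from an $N\times N$ principal submatrix of $M$. By interlacing, $\tilde g$ tends to $A=\lim\mathsf A_\lambda$ as $L\to\infty$. Hence $\lambda yA^2+(1+\lambda-y)A\ge1$, and (1) gives $A\ge g_y(\lambda)$. ∎

### A.6 Proof of Proposition 4.1

Let $\varphi$ be the first row of $\mathcal X$, written as a column. Put
$$R=(M+\lambda)^{-1},\qquad R'=(M-\varphi\varphi^\top/n+\lambda)^{-1},\qquad Q=\varphi^\top R'\varphi/n.$$
Then $Q=\sum_Vq_V\phi_V(\mathbf x_1)$, where the coefficients $q_V=n^{-1}\sum_{S\triangle T=V}R'_{ST}$ are independent of $\mathbf x_1$. Flipping one treatment in all runs preserves the law of the design. So $\mathbb ER$ and $\mathbb ER'$ are diagonal, and $\operatorname{Var}Q=\sum_V\operatorname{Var}q_V$.

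Resampling one run changes $R'$ by a matrix of rank at most two and norm at most $1/\lambda$. It therefore changes $q_V$ by at most $2/(n\lambda)$. By the Efron–Stein inequality, the sets with $|V|\le L$ contribute $O(p^L/n)=o(1)$ to $\operatorname{Var}Q$.

For the other sets, Cauchy–Schwarz gives
$$\sum_{|V|>L}q_V^2\le\frac{K^2}{n^2\lambda^2}\max_{|V|>L}\Pr_{S\in\mathcal B}(S\triangle V\in\mathcal B).$$
The last event requires $|S|\le k-\delta|V|$ or $|S\cap V|\ge(1-\delta)|V|/2$. By (2) and Hoeffding's inequality, its probability is at most $\vartheta^{\delta L}+e^{-\delta^2L/2}$. Letting $L\to\infty$ shows that $\operatorname{Var}Q\to0$.

By symmetry among the runs and Sherman–Morrison,
$$1-\lambda\mathbb ER=\mathbb E\frac{R'\varphi\varphi^\top}{1+Q}.$$
We have $|\varphi_S|=1$ and $\mathbb E(R'\varphi)_S^2\le\lambda^{-2}$. So replacing $Q$ by $\mathbb EQ$ changes each diagonal entry by at most $\sqrt{\operatorname{Var}Q}/\lambda$. Also $0\preceq\mathbb ER'-\mathbb ER\preceq1/(n\lambda^2)$. It follows that, in operator norm,
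$$\mathbb ER=\Big(\lambda+\frac1{1+\mathbb EQ}\Big)^{-1}+o(1).$$
Since $\mathbb EQ=y\,\mathbb E\mathsf A_\lambda+o(1)$, equation (1) identifies the scalar as $g_y(\lambda)$.

Efron–Stein also gives $\operatorname{Var}\mathsf A_\lambda\to0$. Convergence of these Stieltjes transforms implies convergence to $\mu_y$. The eigenvalues have mean one, so $\mathsf D_\lambda$ converges as well. ∎

**Sharpness within the class.** A given half-dosage run violates separation with probability at most $2n2^{-p}\sum_{i\le\delta'p/2}\binom pi$. Since $n=O(2^pe^{-2\delta^2p})$, this tends to zero for small $\delta'$. When $k\asymp p$, stability follows from the compact support of $\mu_y$.

For general $k$, use the upper barrier of Batson, Spielman and Srivastava (2012, Lemma 3.3 and the proof of Lemma 3.5). For symmetric $A\prec u$ and $\Delta>0$, it provides $\Gamma\succeq0$ with $\operatorname{tr}\Gamma\le1/\Delta+\operatorname{tr}(u-A)^{-1}$, such that $v^\top\Gamma v\le1$ implies
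$$A+vv^\top\prec u+\Delta,\qquad\operatorname{tr}(u+\Delta-A-vv^\top)^{-1}\le\operatorname{tr}(u-A)^{-1}.$$
Start from $A=0$ and $u=2K/\varepsilon$, take $\Delta=2/\varepsilon$, and keep each row of $\mathcal X$ that passes this test. By Markov's inequality, each row is rejected with probability at most $\varepsilon$. The retained rows have Gram matrix at most $2(K+n)/\varepsilon$. By interlacing, their criteria approach those of the half dosage as $\varepsilon\to0$.

### A.7 Proofs of Corollaries 4.3 and 4.4

The passage from Bayes to minimax risk is standard; compare Dicker (2016). We may project any estimator onto the ball of radius $B$. Give the coefficients independent $N(0,B'^2/K)$ priors with $B'<B$. The event $\|\beta\|_2>B$ then contributes $o(1)$ to the risk. So the minimax risk is at least $\sigma^2(K/n)\mathsf A_{\lambda'}-o(1)$, where $\lambda'=\sigma^2y/B'^2$. Apply Theorem 4.2(b) and let $B'\uparrow B$.

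Under the half dosage, ridge regression has risk
$$\lambda^2\beta^\top(\mathbb ER^2)\beta+\frac{\sigma^2}n\mathbb E\operatorname{tr}(R-\lambda R^2).$$
The matrix $\mathbb ER$ is diagonal, with entries convex in $\lambda$ and derivative $-\mathbb ER^2$. Proposition 4.1 therefore gives $\|\mathbb ER^2+g_y'(\lambda)\|\to0$. The worst-case risk tends to $-\lambda^2B^2g_y'+\sigma^2y(g_y+\lambda g_y')$. This equals $\sigma^2yg_y$ at $\lambda=\sigma^2y/B^2$, proving Corollary 4.3.

For a sequential procedure, the assignment probabilities given the past do not involve $\beta$. The posterior covariance is thus still $(\sigma^2/n)(M+\lambda)^{-1}$, and the Bayes risk is $\sigma^2(K/n)\mathbb E\mathsf A_\lambda$. For each $p$, choose the design with least $\mathsf A_\lambda$ among those satisfying the given bounds. Theorem 4.2(b), applied to this sequence, proves Corollary 4.4. ∎

## B. Proofs for Section 5

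### B.1 Proof of Theorem 5.1

Since $\lambda_{\min}(M)\le1$, there is nothing to prove if $\lim\lambda_{\max}(M)=\infty$. Otherwise take $\omega=0$ and $I=[p]$, so that $P$ is the identity and $\tilde M$ is a principal submatrix of $M$.

The argument for (11), applied to $G$, shows that $\Psi^{2J}G$ approaches the scalar $N/n$ in the norm $\|\cdot\|_2$. By (12), the right side of (9) then equals $1-y_L(1+z\tilde g)$.

Let $0<z<\lim\lambda_{\min}(M)$. Then $\tilde g>0$, and (9), (12) and Jensen's inequality give
$$2\sqrt{y_Lz}\le\frac1{\tilde g}+y_Lz\tilde g\le1-y_L-z.$$
Hence $\sqrt z\le1-\sqrt{y_L}$.

Let $z>\lim\lambda_{\max}(M)$. Then $\tilde g<0$, and the reversed form of (9) gives
$$2\sqrt{y_Lz}\le\frac1{|\tilde g|}+y_Lz|\tilde g|\le z-1+y_L.$$
Since $z>1>y_L$, this means $\sqrt z\ge1+\sqrt{y_L}$. Letting $L\to\infty$ proves both edge bounds, and with them the bound on the condition number. ∎

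### B.2 Proof of Corollary 5.2

Suppose the claim fails. Then some sequence of designs with $p\to\infty$ has $\det(M)^{1/K}\to1$. Necessarily $n\ge K$, so along a subsequence $K/n\to y\in[1/\alpha,1]$. The eigenvalues $\mu_i$ of $M$ have mean one, and therefore
$$\frac1K\sum_i(\mu_i-1-\log\mu_i)\to0.$$
The spectral distribution thus converges to the point mass at one. The sequence is then stable, and $\mathsf D_\lambda\to\log(1+\lambda)$. Strict concavity of the logarithm gives $d_y(\lambda)<\log(1+\lambda)$, contradicting Theorem 4.2(a). ∎
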